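# FROM REFERENCE FRAMES TO SELF-CALIBRATION: IDENTIFYING LATENT WORLD DYNAMICS UNDER TIME-VARYING GAUGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated latent world model must separate the evolution of its state from the rotation of its representations. FedLWM does so by imposing a fixed reference frame. We ask whether its structured transition can replace that frame, and how many snapshots this takes. Consider $N$ Gaussian primitives in dimension $d$ whose covariances share a congruence operator, and let every snapshot be transformed by its own unknown orthogonal matrix. We prove that generic dynamics are determined up to finitely many alternatives exactly when the number of consecutive snapshots reaches
$$n^\star=\left\lceil \frac{(2N+1)(d+1)}{(N-1)d+N+1}\right\rceil .$$
One further snapshot, taken sufficiently late, leaves only the unavoidable global rotation and sign. A single primitive reveals only eigenvalues, yet $\lceil 5(d+1)/2\rceil$ consecutive spectra determine its dynamics uniquely. Two primitives need at most eight consecutive snapshots in every dimension. Five primitives need exactly three, which is also the minimum with a perfect reference frame.

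## 1 INTRODUCTION

Federated Latent World Modeling (FedLWM; Anonymous, 2027) describes an evolving environment by Gaussian primitives and learns a time-invariant transition on them. Its representations are defined only up to an orthogonal gauge that may change at every step. Its authors show that such a gauge can make the identity transition look like a rotation. They therefore align all clients to fixed fiducials before fitting any dynamics.

That example uses an orthogonal transition. A typical transition stretches some directions and injects covariance into others, and a rotated trajectory then has no evident reason to obey any time-invariant law. The requirement that one law explain all snapshots might determine both the law and the gauges. We call this **self-calibration**, and ask: *how many unaligned snapshots identify the transition?*

We answer this for the dispersion block of FedLWM. This block is present even with one primitive and one modality. In that extreme case a snapshot is a list of eigenvalues, and no direction is ever observed.

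**Contributions.** (i) **The missing frame has an exact cost.** We determine the snapshot threshold for finite ambiguity for every $N$ and $d$. It is about $3d/2$ for one primitive and at most five for two or more. (ii) **The dynamics determine the gauge.** We prove global uniqueness from a number of consecutive snapshots within a constant factor of the threshold, and from a schedule that exceeds the threshold by one. (iii) **With five primitives the frame saves no snapshots.** Three unaligned snapshots give unique and stable recovery, while two aligned snapshots do not.

## 2 RELATED WORK

**Dynamics in a Common Frame.** Aalto & Gonçalves (2019) and Guan et al. (2024) identify linear systems from population snapshots in shared coordinates. FedLWM identifies its dispersion block in a fixed frame, under a stabilizer assumption (Anonymous, 2027, Prop. 7). Petrica & Popescu (2024) use one extra observation to pass from local to global identifiability of a fully observed linear ODE. These settings allow states at different times to be compared directly, which an unknown gauge prevents.

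**Geometry Without a Common Frame.** Pumir et al. (2019) estimate a static point cloud from rotated copies. The idea that a motion model can freeze a time-varying rotation appears in Tabaghi et al. (2018), for polynomial and bandlimited point trajectories. The closest result we know is Dalla Riva (2026, Thm. 4): along a smooth trajectory, symmetric generators cannot absorb a gauge velocity. We allow a general transition matrix, observe only covariances at finitely many times, and obtain matching bounds on the number of times.

Our proofs adapt ideas from rigidity theory. These are the generic rank test of Asimow & Roth (1978), the equality of tangent spaces along a generic fibre (Connelly, 2005), and the shared stress kernel of Gortler et al. (2010).

## 3 MOTIVATION

### 3.1 PROBLEM FORMULATION

Fix one chart of dimension $d$ with labelled primitives $a\in[N]$. Let $W_{a,s}$ be the covariance of primitive $a$ at time $s$, minus the known isotropic floor. With no disturbance and inactive projection, the dispersion block of Anonymous (2027, Eq. 5) is
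$$W_{a,s+1}=AW_{a,s}A^\top+Q_a . \tag{1}$$
The unknown is $\theta=(A,(Q_a,W_{a,0})_{a\in[N]})$, with $Q_a$ and $W_{a,0}$ symmetric. We let the gauge act orthogonally on the chart.

Two parameters **match** on a set of times if, at each of these times, some $R_s\in O(d)$ satisfies $W'_{a,s}=R_sW_{a,s}R_s^\top$ for all $a$. They are **equivalent** if a single $R\in O(d)$ satisfies
$$A'=\pm RAR^\top,\qquad Q_a'=RQ_aR^\top,\qquad W'_{a,0}=RW_{a,0}R^\top .$$
Equivalent parameters match at all times. A set of times **identifies** $\theta$ if every parameter that matches $\theta$ there is equivalent to it.

A parameter is **generic** if its free entries are algebraically independent over $\mathbb Q$. Lebesgue-almost every parameter with $Q_a,W_{a,0}\succ0$ is generic. We assume this of the true parameter only; its competitors are arbitrary.

### 3.2 THE CORE COUNT: INVARIANTS AGAINST UNKNOWNS

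Put $m=d(d+1)/2$ and $g=d(d-1)/2$. After one global rotation is removed, $\theta$ has $d^2+2Nm-g=(2N+1)m$ degrees of freedom. A snapshot carries $Nm-g$ invariants. This suggests the threshold
$$n^\star(N,d)=\left\lceil\frac{(2N+1)m}{Nm-g}\right\rceil=\left\lceil \frac{(2N+1)(d+1)}{(N-1)d+N+1}\right\rceil. \tag{2}$$

### 3.3 TWO OBSTACLES: DEPENDENT SNAPSHOTS, SPURIOUS SOLUTIONS

**Dependent Snapshots.** All snapshots come from one recursion, so their invariants need not be independent. If $A$ is orthogonal and every $Q_a=0$, all snapshots carry the same information. Some genericity assumption is therefore necessary.

**Spurious Solutions.** Independent polynomial equations can have many isolated solutions. A rank computation cannot exclude a distant transition that explains the data through different gauges.

## 4 SELF-CALIBRATION OF THE STRUCTURED TRANSITION

### 4.1 GAUGE RIGIDITY

Write $X\cdot W=XW+WX^\top$. A velocity $\dot\theta$ induces velocities $\dot W_{a,s}$ through Eq. 1. At horizon $n$, define
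$$\mathcal T(\theta)=\big\{(\dot W_{a,s}-K_s\cdot W_{a,s})_{a\in[N],\,0\le s<n}:\ \dot\theta\text{ arbitrary},\ K_s^\top=-K_s\big\}.$$
A **flex** is a tuple $(\dot\theta,K_0,\dots,K_{n-1})$ that produces zero. Infinitesimal global rotations, for which all $K_s$ are equal, form a $g$-dimensional space of trivial flexes. We call $\theta$ **$n$-rigid** if it has no other flexes. Rigidity addresses the first obstacle. For the second, we show that the data determine $\mathcal T(\theta)$ and that this space reveals the transition.

### 4.2 MODAL COORDINATES

Suppose $A=V\Lambda V^{-1}$ has distinct nonzero eigenvalues with $\lambda_i\lambda_j\ne1$ for all $i,j$. Then
$$W_{a,s}=V\widehat W_{a,s}V^\top,\qquad \widehat W_{a,s}=P_a+\Lambda^sD_a\Lambda^s,\qquad G:=V^{-1}V^{-\top}, \tag{3}$$
where $VP_aV^\top$ is the fixed point of Eq. 1. When $G,P_a,D_a$ are nearly diagonal, the flex equations split over the vertices and edges of the complete graph on $[d]$. Unknowns left over on an edge can then be assigned to spare equations at one of its endpoints.

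### 4.3 JOINT ESTIMATION

Given estimates $\widetilde W_{a,s}$ at times $s\in\mathcal S$ and a compact parameter set $\mathcal K$, define
$$\widehat\theta\in\arg\min_{\theta'\in\mathcal K}\ \min_{(R_s)\in O(d)^{\mathcal S}}\ \max_{a,s}\big\|\widetilde W_{a,s}-R_sW_{a,s}(\theta')R_s^\top\big\|_{\rm F}. \tag{4}$$

## 5 THEORETICAL ANALYSIS

Throughout, $N,d\ge1$ and $\theta$ is generic. Proofs are in Appendices A–C.

**Theorem 1 (Exact Snapshot Threshold).** *(i) If $n\ge n^\star(N,d)$, only finitely many equivalence classes match $\theta$ on $\{0,\dots,n-1\}$. (ii) For any set of fewer than $n^\star(N,d)$ times, every neighbourhood of $\theta$ contains a continuum of pairwise inequivalent parameters that match $\theta$ on that set.*

**Theorem 2 (Global Self-Calibration).** *The times $\{0,\dots,n-1\}$ identify $\theta$ whenever*
$$n\ \ge\ n^{\rm u}(N,d):=\begin{cases}\lceil 5(d+1)/2\rceil,&N=1,\\ \min\{8,\ n^\star(1,d)\},&N=2,\\ n^\star(N-1,d),&N\ge3.\end{cases}$$

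**Theorem 3 (One Additional Snapshot).** *There is $s_0(N,d)$, independent of $\theta$, such that $\{0,\dots,n^\star-1\}\cup\{s\}$ identifies $\theta$ for every $s\ge s_0$. Hence the smallest identifying set has $n^\star$ or $n^\star+1$ times.*

**Corollary 1 (Stable Recovery).** *Let $\mathcal S$ be a set of times from Theorem 2 or 3, and let $\theta\in\mathcal K$. Suppose $\|\widetilde W_{a,s}-R_sW_{a,s}R_s^\top\|_{\rm F}\le\epsilon$ for all $a$ and $s\in\mathcal S$, with arbitrary unknown $R_s\in O(d)$. Then $\widehat\theta$ is within $C\epsilon$ of the equivalence class of $\theta$, where $C$ depends only on $\theta,\mathcal S,\mathcal K$.*

In particular, $M$ labelled samples per primitive and time give error $O_P(M^{-1/2})$, however quickly the gauge changes between snapshots.

## 6 QUANTITATIVE COMPARISON

We report no experiments. Table 1 evaluates the theorems.

Table 1: Snapshot counts without a reference frame. FedLWM uses $d=4$.

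| Primitives | $n^\star$, $d=4$ | $n^{\rm u}$, $d=4$ | $n^\star$, $d\ge8$ | $n^{\rm u}$, $d\ge8$ |
|---|---|---|---|---|
| 1 | 8 | 13 | $\lceil 3(d+1)/2\rceil$ | $\lceil 5(d+1)/2\rceil$ |
| 2 | 4 | 8 | 5 | 8 |
| 3 | 3 | 4 | 4 | 5 |
| 4 | 3 | 3 | 3 | 4 |
| $\ge5$ | 3 | 3 | 3 | 3 |

Two snapshots are insufficient even in a fixed frame, because any $A'$ fits them with $Q_a'=W_{a,1}-A'W_{a,0}A'^\top$. Every entry equal to three is therefore optimal with or without the frame.

## 7 CONCLUSION

For almost every parameter, time invariance of the dispersion block resolves the time-varying gauge. The number of snapshots needed is linear in dimension for one primitive and bounded for two or more.

The results assume labelled primitives and the undisturbed recursion. We do not bound $C$ or $s_0$, and Eq. 4 is nonconvex, so a reference frame may still help conditioning and computation. Except where $n^{\rm u}=n^\star$, we leave open whether $n^\star$ snapshots already give uniqueness.

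## A NOTATION AND GENERICITY

**Complex Parameters.** Except in Theorem 1(ii) and Corollary 1, we work over $\mathbb C$, where orthogonal still means $R^\top R=I$. A symmetric matrix with simple spectrum has an eigenbasis that is orthonormal for $v^\top w$, unique up to signs. An equivalence between real parameters whose $W_{1,0}$ has simple spectrum maps one real eigenbasis to another, so it is real. The complex statements therefore imply the real ones.

Put $\Delta_{a,s}=W_{a,s+1}-W_{a,s}$, so that $\Delta_{a,s+1}=A\Delta_{a,s}A^\top$. If $d=1$, the formula $A^2=\Delta_{1,1}/\Delta_{1,0}$ gives rigidity and uniqueness from $n^\star=3$ snapshots. We assume $d\ge2$ in the upper bounds.

**Witnesses.** A matrix whose entries are polynomials in $\theta$ over $\mathbb Q$ attains its maximal rank at every generic $\theta$. To prove generic rigidity, one rigid parameter therefore suffices. It need not be real or positive definite.

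**Sequences.** Witnesses use distinct primes $\lambda_1,\dots,\lambda_d$. Sequences are indexed by $0\le s<n$ and multiplied entrywise, and $\langle\cdot\rangle$ denotes span. Put $u_i=(\lambda_i^s)_s$. When a pair $i\ne j$ is fixed, put $\rho=u_iu_j$. The confluent Vandermonde determinant gives:

**(V)** A list of at most $n$ sequences is independent if it consists of distinct monomials $\mu$ in the $u_i$, together with $s\mu$ for some of these monomials.

We also fix an orientation $i\to j$ of the complete graph on $[d]$ with all out-degrees at most $\lfloor d/2\rfloor$. To obtain one, place the vertices evenly on a circle and orient each edge along its shorter arc, clockwise, breaking ties arbitrarily.

**Lemma 1 (Generic Properties).** *For generic $\theta$:*

*(i) every $W_{a,s}$ is invertible with simple spectrum;*

*(ii) $A=V\Lambda V^{-1}$ has algebraically independent eigenvalues, and $V^\top V$ has no zero entry;*

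*(iii) only scalars commute with both $A$ and $A^\top$, so in particular $AA^\top\ne A^\top A$;*

*(iv) if $U\Delta_{1,s}U^\top=\Delta_{1,s}$ for $s=0,1,2$, then $U=\pm I$.*

*Proof.* The coefficients of the characteristic polynomial of $A$ are algebraically independent, hence so are its roots. The other claims follow from Zariski-open conditions over $\mathbb Q$, so examples suffice. For (i), take $A=I$ and $Q_a=0$. For (ii), $V$ can be prescribed. For (iii), take $A=\Lambda+K$ with $K$ skew and without zero off-diagonal entries.

In (iv), $U$ commutes with $\Delta_{1,1}\Delta_{1,0}^{-1}$ and $\Delta_{1,2}\Delta_{1,0}^{-1}$. For $\Delta_{1,0}=I$ and $A=\Lambda O$ with $O$ orthogonal, these matrices are $\Lambda^2$ and $\Lambda O\Lambda^2O^\top\Lambda$. The second has no zero entry for suitable $O$, so only scalars commute with both. Thus generically $U$ is scalar, and $U^2=I$. □

**Lemma 2 (Generic Fibres).** *Suppose generic parameters are $n$-rigid, and let $\theta$ be generic. There are only finitely many tuples $(\theta',S_0,\dots,S_{n-1})$ with $S_s$ orthogonal, $S_0=I$ and $W'_{a,s}=S_sW_{a,s}S_s^\top$. For each of them, $\theta'$ is generic and $\mathcal T(\theta')=S\,\mathcal T(\theta)S^\top$, where $S_s$ acts at time $s$.*

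*Proof.* We use a standard fact. For a complex tuple $y$, the vectors $\partial y$, as $\partial$ ranges over the derivations of $\mathbb C$, form a vector space of dimension $\operatorname{trdeg}_{\mathbb Q}y$.

Define
$$\Phi(\theta,R_1,\dots,R_{n-1})=(R_sW_{a,s}R_s^\top)_{a,s},\qquad R_0=I. \tag{5}$$
Its domain is smooth of dimension $r=d^2+2Nm+(n-1)g$. Its differential has image $R\,\mathcal T(\theta)R^\top$ and is injective when $\theta$ is $n$-rigid.

Using Cayley transforms, choose $R$ so that $\omega=(\theta,R)$ has transcendence degree $r$, and put $y=\Phi(\omega)$. The vectors $\partial\omega$ fill the tangent space. By the chain rule, $\{\partial y\}=\operatorname{im}d\Phi_\omega$, so $y$ has transcendence degree $r$.

Every $\omega'\in\Phi^{-1}(y)$ satisfies $\mathbb Q(y)\subseteq\mathbb Q(\omega')$ and so also has transcendence degree $r$. Hence its parameter component is generic, and $\operatorname{im}d\Phi_{\omega'}=\{\partial y\}$. Moreover $\omega'$ is algebraic over $\mathbb Q(y)$. The fibre is thus a countable algebraic set, hence finite. Apply this to $\omega'=(\theta',(R_sS_s^\top)_s)$. □

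## B FORMAL ANALYSIS OF GAUGE RIGIDITY

The coordinates of Eq. 3 define a submersion onto the parameter space, so they represent every velocity. Write $\dot V=VX$ and $\dot\Lambda=L\Lambda$, with $L$ diagonal. We use witnesses of the form
$$G=I+\delta\Gamma,\qquad P_a=\operatorname{diag}(p_{i,a})_i+\delta P_a^\circ,\qquad D_a=\operatorname{diag}(c_{i,a})_i+\delta D_a^\circ, \tag{6}$$
where $\Gamma,P_a^\circ,D_a^\circ$ are symmetric with zero diagonal. Collect the primitives into vectors in $\mathbb C^N$ and set
$$x_i=p_i+c_iu_i^2,\qquad f_{ij}(x)=P^\circ_{ij}+D^\circ_{ij}\rho-\Gamma_{ij}x .$$
The **coupling** $f_{ij}=f_{ji}$ can be chosen independently on each edge.

### B.1 ONE PRIMITIVE

Let $N=1$ and suppose all $W_s$ have simple spectrum. Let $x\in\mathbb C^{d\times n}$ be the array of their eigenvalues, and let $T$ be the space of its velocities. Each eigenvalue solves $\widehat W_sv=xGv$ with $v^\top Gv=1$, so
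$$\dot x=v^\top\big(\dot P-x\dot G+\Lambda^s(\dot D+sL\cdot D)\Lambda^s\big)v. \tag{7}$$
A velocity $\dot\theta$ extends to a flex exactly when $\dot x=0$, and the extension is unique. The flexes therefore have dimension $g+3m-\dim T$. So $\dim T\le3m$, with equality exactly when $\theta$ is $n$-rigid. Write $xT$ for the image of $T$ under entrywise multiplication by $x$.

**Proposition 1 (Spectral Velocities).** *For generic $\theta$: (i) $\dim T=3m$ if $n\ge\lceil3(d+1)/2\rceil$; (ii) $\dim(T+xT)\ge5m$ if $n\ge\lceil5(d+1)/2\rceil$.*

*Proof.* One invertible Vandermonde transformation carries $T$ and $xT$ to the spaces of vectors $(\operatorname{tr}W_s^k\dot W_s)$ and $(\operatorname{tr}W_s^{k+1}\dot W_s)$, indexed by $0\le k<d$ and $s$. Both dimensions are thus ranks of polynomial matrices, and witnesses suffice. We repeatedly use that vectors with independent limits are eventually independent.

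Take Eq. 6 with distinct $p_i$ and all $c_i=\epsilon\neq 0$ small. The $i$th eigenvector is
$$e_i+\delta\sum_{j\ne i}\frac{f_{ij}(x_i)}{x_i-x_j}\,e_j+O(\delta^2).$$
Let $\delta\to0$ in Eq. 7. Diagonal velocities give limits supported in a single row $i$. For $T$ and for $T+xT$, these limits span
$$\mathcal V_i=\langle1,u_i^2,su_i^2\rangle\qquad\text{and}\qquad\mathcal V_i^+=\mathcal V_i+\langle u_i^4,su_i^4\rangle$$
respectively. Velocities in entry $ij$, divided by $2\delta$, give limits $\Psi[f_{ij}h]$ supported in rows $i$ and $j$, where
$$\Psi[q]=\left(\frac{q(x_i)}{x_i-x_j},\ \frac{q(x_j)}{x_j-x_i}\right).$$
Here $h$ ranges over $\langle1,x,\rho\rangle$ for $T$, and over $\langle1,x,x^2,\rho,x\rho\rangle$ for $T+xT$.

For an edge $i\to j$, put $\xi=x-p_j$, $\eta=x-p_i$, $\pi=p_i-p_j$ and $\tau=x_i-x_j=\pi+O(\epsilon)$. Then
$$(\xi,\eta)|_{x_i}=(\tau+\epsilon u_j^2,\ \epsilon u_i^2),\qquad(\xi,\eta)|_{x_j}=(\epsilon u_j^2,\ -\tau+\epsilon u_i^2).$$

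(i) Each $\mathcal V_i$ contains the affine functions of $x_i$. Modulo $\mathcal V_i\oplus\mathcal V_j$, substitution gives
$$\begin{aligned}\Psi[\xi^2]&\equiv\epsilon(u_j^2,0)+O(\epsilon^2),&\Psi[\xi\eta]&\equiv O(\epsilon^2),\\ \Psi[\xi\rho]&=(\rho,0)+O(\epsilon),&\Psi[\eta\rho]&=(0,\rho)+O(\epsilon).\end{aligned}$$
Choose $f_{ij}=\xi+\epsilon\rho$ and $h=\rho,\ \xi/\epsilon,\ \eta/\epsilon$. As $\epsilon\to0$, the limits are $(\rho,0)$, $(u_j^2+\rho,0)$ and $(0,\rho)$.

Each limit lies in one row. Row $i$ receives the span of $\mathcal V_i$, of $u_iu_j$ for $j\ne i$, and of $u_j^2$ for $i\to j$. These are at most $3+(d-1)+\lfloor d/2\rfloor=\lceil3(d+1)/2\rceil$ sequences, so they are independent by (V). Their total number is $3d+3g=3m$.

(ii) Each $\mathcal V_i^+$ contains the quadratic functions of $x_i$. Modulo $\mathcal V_i^+\oplus\mathcal V_j^+$,
$$\begin{aligned}\Psi[\xi^3]&\equiv\epsilon\pi(u_j^2,0)+O(\epsilon^2),&\Psi[\xi^2\eta]&\equiv\epsilon^2(\rho^2,0)+O(\epsilon^3),\\ \Psi[\xi^2\rho]&=\pi(\rho,0)+O(\epsilon),&\Psi[\xi\eta\rho]&=O(\epsilon),\end{aligned}$$
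and symmetrically with $i$ and $j$ exchanged. Choose $f_{ij}=\xi+\beta\eta$ with $\beta\ne0$, and
$$h=\xi^2/\epsilon,\quad\eta^2/\epsilon,\quad\xi\rho,\quad\eta\rho,\quad\xi\eta/\epsilon^2 .$$
As $\epsilon\to0$, the limits are nonzero multiples of $(u_j^2,0)$, $(0,u_i^2)$, $(\rho,0)$, $(0,\rho)$ and $(\rho^2,\beta\rho^2)$. Remove the multiples and let $\beta\to0$.

Row $i$ now receives $\mathcal V_i^+$, the sequences $u_j^2$ and $u_iu_j$ for $j\ne i$, and $u_i^2u_j^2$ for $i\to j$. These are at most $5+2(d-1)+\lfloor d/2\rfloor=\lceil5(d+1)/2\rceil$ sequences. They are independent by (V), and their total number is $5d+5g=5m$. □

### B.2 FOUR OR FIVE SNAPSHOTS

Put $Y_s=V^{-1}K_sV-X$. Differentiating Eq. 3 gives
$$\begin{gathered}V^{-1}(\dot W_{a,s}-K_s\cdot W_{a,s})V^{-\top}=\dot P_a+\Lambda^s(\dot D_a+sL\cdot D_a)\Lambda^s-Y_s\cdot\widehat W_{a,s},\\ Y_s\cdot G=\dot G=-X\cdot G.\end{gathered} \tag{8}$$
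Rescaling the columns of $V$, with compensation in $P_a$ and $D_a$, adds an arbitrary diagonal matrix to $X$. At a witness of Eq. 6 we may therefore assume $\operatorname{diag}\dot G=0$. Write $y_{ij}=((Y_s)_{ij})_s$.

**Lemma 3 (Graph Reduction).** *Let $n\ge3$ and all $c_i\ne0$. Generic parameters are $n$-rigid if, for some couplings, the following conditions force $y_{ij}=0$ for all $i\ne j$:*
$$y_{ij}+y_{ji}\in\langle1\rangle,\qquad y_{ij}x_j+y_{ji}x_i\in\mathbb C^N\otimes\langle1,\rho\rangle\qquad\text{for all }i\ne j, \tag{9}$$
$$\sum_{j\ne i}y_{ij}f_{ij}(x_i)\in\mathbb C^N\otimes\langle1,u_i^2\rangle+c_i\otimes\langle su_i^2\rangle\qquad\text{for all }i. \tag{10}$$

*Proof.* Consider a flex. The second line of Eq. 8 gives $y_{ii}=-\delta\sum_{j\ne i}y_{ij}\Gamma_{ij}$. The diagonal of the first line becomes
$$2\delta\sum_{j\ne i}y_{ij}f_{ij}(x_i)=\dot P_{ii}+(\dot D_{ii}+2sL_{ii}c_i)u_i^2 .$$
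Rescale the unknowns on the right by $\delta$, and divide the equation by $\delta$. The resulting linear system is polynomial in $\delta$. At $\delta=0$ it implies Eqs. 9 and 10, so $y=0$, and (V) makes all other unknowns vanish. The system therefore has only the zero solution for small $\delta\ne0$. Then $K_s=VXV^{-1}$ for all $s$, and the flex is a global rotation. □

**Proposition 2 (Few Primitives).** *Generic parameters are $n$-rigid for $(N,n)=(3,4)$ and $(2,5)$, and for $(N,n)=(2,4)$ when $d\le7$.*

*Proof.* *Case $(3,4)$.* Choose $p_i-p_j,c_i,c_j$ independent for every pair. Eq. 9 puts both $y_{ji}$ and $u_i^2y_{ji}$ in $\langle1,\rho\rangle$. Since $1,\rho,u_i^2,\rho u_i^2$ are independent, $y_{ji}=0$.

*Case $(2,5)$.* Keep the first primitive static by taking
$$x_i=(p_i,\ c_iu_i^2), \tag{11}$$
where $p_i$ and $c_i$ now denote generic scalars. Put $\chi=c_iu_i^2-c_ju_j^2$. Eq. 9 says that, for some scalars $\alpha,\beta,\kappa$,
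$$y_{ji}=\alpha+\kappa\rho,\qquad y_{ij}=\beta-\kappa\rho,\qquad\alpha c_iu_i^2+\beta c_ju_j^2+\kappa\rho\chi\in\langle1,\rho\rangle. \tag{12}$$
The sequences $1,\rho,u_i^2,u_j^2,\rho\chi$ are independent at $(c_i,c_j)=(1,0)$ by (V), hence also generically. So $y=0$.

*Case $(2,4)$.* Keep Eq. 11. Now $1,\rho,u_i^2,u_j^2$ is a basis of $\mathbb C^4$, so Eq. 12 has a one-dimensional solution space. Normalize $\kappa=1$. Let $\ell_i,\ell_j$ be the coordinate functionals of $u_i^2,u_j^2$ in this basis. Then
$$\alpha=\frac{c_j}{c_i}\ell_i(\rho u_j^2)-\ell_i(\rho u_i^2),\qquad\beta=\ell_j(\rho u_j^2)-\frac{c_i}{c_j}\ell_j(\rho u_i^2).$$
By (V), $\ell_i(\rho u_j^2)\ne0$, so $\alpha+\beta$ is a nonconstant function of $c_j/c_i$.

Define a functional on $\mathbb C^4$ by $\psi_i((z^s)_s)=(z-1)(z-\lambda_i^2)^2$. Its kernel is $\langle1,u_i^2,su_i^2\rangle$. Thus Eq. 10 is an equation in the three-dimensional space $(\mathbb C^4/\langle1,u_i^2\rangle)\oplus\mathbb C$, with the second coordinate read through $\psi_i$.

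On an edge $i\to j$, take
$$f_{ij}(x)=\big(\gamma(p_j-x^{(1)}),\ b+b'\rho-\gamma x^{(2)}\big).$$
Its first coordinate contributes $\gamma(p_i-p_j)\rho$ at $i$ and zero at $j$. The scalars $(b,b')$ contribute to the second coordinates at $i$ and $j$ through the matrix
$$\begin{pmatrix}-\psi_i(\rho)&\beta\psi_i(\rho)-\psi_i(\rho^2)\\ \psi_j(\rho)&\alpha\psi_j(\rho)+\psi_j(\rho^2)\end{pmatrix}.$$
The determinant is $-\psi_i(\rho)\psi_j(\rho)(\alpha+\beta)$ plus a term independent of $c$. Since $\psi_i(\rho)\psi_j(\rho)\ne0$, it is generically nonzero. We can therefore make the edge contribute zero at $j$, and our choice of $(\rho,0)$ or $(0,1)$ at $i$.

For $d\le7$, each vertex has at most three outgoing edges. Use the first choice on up to two of them and the second choice on the third. The contributions are independent by (V), so Eq. 10 forces $y=0$. □

### B.3 THREE SNAPSHOTS

**Proposition 3 (Shortest Horizon).** *Generic parameters are $3$-rigid if $N\ge4$, if $N=3$ and $d\le5$, or if $N=d=2$.*

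*Proof.* For invertible $A$, the matrices $B_a=W_{a,1}$ and $\Delta_a=\Delta_{a,1}$ can be prescribed freely. Subtract a trivial flex so that $K_1=0$. Differentiating $\Delta_{a,1}=A\Delta_{a,0}A^\top$ gives
$$[K_2,B_a]+A[K_0,B_a]A^\top=Z\cdot\Delta_a,\qquad Z:=\dot AA^{-1}+AK_0A^{-1}-K_2. \tag{13}$$
It suffices to force $K_0=K_2=Z=0$, since then $\dot A$, $\dot W_{a,0}$ and $\dot W_{a,1}$ vanish.

When $A=\Lambda$, put $K=K_0$, $H=K_2+\Lambda K\Lambda$ and $C_a=[B_a,\Lambda]$. Eq. 13 becomes
$$[H,B_a]+\Lambda KC_a+C_aK\Lambda=Z\cdot\Delta_a. \tag{14}$$
The skew matrix $C_a$ and the diagonal of $B_a$ are arbitrary.

*Case $N\ge4$.* Take $\Delta_1=\Delta_2=0$ and $B_1=\Lambda$. The first primitive gives $H=0$. For the second, take $C_2=\Lambda^{1/2}\widetilde C\Lambda^{1/2}$, where $\widetilde C=J\oplus2J\oplus\cdots$ and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, with a final $1\times1$ zero block if $d$ is odd. The skew matrix $\Lambda^{1/2}K\Lambda^{1/2}$ then anticommutes with $\widetilde C$. It commutes with $\widetilde C^2$, so it is block diagonal with $2\times2$ blocks proportional to $J$. Anticommutation makes these blocks zero, so $K=0$. Finally, $\Delta_3=I$ makes $Z$ skew, and $\Delta_4=\Lambda$ makes it zero.

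*Case $N=3$, $d\le5$.* Let the $\Delta_a$ be diagonal. Collect the $i$th diagonal entries of $\Delta_a$ and $B_a$ into generic vectors $c_i,p_i\in\mathbb C^3$. Put $C_a=\delta\bar C_a$, with $\bar C_{ji}=-\bar C_{ij}=c_j$ for $i\to j$. Rescale $H$ and $Z$ by $\delta$, divide Eq. 14 by $\delta$, and set $\delta=0$. The diagonal equations give
$$\sum_{j:\,i\to j}K_{ij}c_j\in\langle c_i\rangle .$$
There are at most two terms, so $K=0$, and then $Z_{ii}=0$. The off-diagonal equations read $H_{ij}(p_j-p_i)=Z_{ij}c_j+Z_{ji}c_i$, so $H=Z=0$. Injectivity persists for small $\delta\ne0$.

*Case $N=d=2$.* Take $A=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, $\Delta_1=e_2e_2^\top$ and $\Delta_2=e_1e_1^\top$. Choose $B_1,B_2$ with $[J,B_1]=\operatorname{diag}(1,-1)$ and $[J,B_2]=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Write $K_s=k_sJ$. Entry $(a,a)$ of Eq. 13 for primitive $a$ gives $k_2=0$ and $-2k_0=0$. Then $Z\cdot\Delta_1=Z\cdot\Delta_2=0$ gives $Z=0$. □

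## C PROOFS

### C.1 PROOF OF THEOREM 1

*Part (i).* Eq. 2 gives the following values.

- For $N=1$, $n^\star=\lceil3(d+1)/2\rceil$.
- For $N=2$, $n^\star$ is $3$ if $d\le2$, is $4$ if $3\le d\le7$, and is $5$ otherwise.
- For $N=3$, $n^\star$ is $3$ if $d\le5$, and is $4$ otherwise.
- For $N\ge4$, $n^\star=3$.

Propositions 1–3 prove generic $n^\star$-rigidity in every case. Rigidity persists at longer horizons, because a skew matrix commuting with $W_{1,s}$ is zero. Every matching class has a representative with $S_0=I$, so Lemma 2 gives finiteness.

*Part (ii).* Form the real map of Eq. 5 on the given $n<n^\star$ times, fixing the gauge at the first of them. Its rank depends only on $\theta$ and is maximal at generic $\theta$, hence locally constant there. Near $(\theta,I,\dots,I)$, its fibre is therefore a manifold of dimension at least
$$d^2+2Nm+(n-1)g-nNm=(2N+1)m-n(Nm-g)>0 .$$
Each equivalence class contributes finitely many points to this fibre, because each $W_{1,s}$ has a finite orthogonal stabilizer. The fibre thus meets a continuum of classes arbitrarily close to $\theta$. □

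### C.2 PROOF OF THEOREM 2 FOR SEVERAL PRIMITIVES

Let $\mathcal L_A$ be the $2m$-dimensional space of symmetric sequences $(Z_s)_{s<n}$ for which $Z_{s+1}-AZ_sA^\top$ does not depend on $s$. Let $\mathcal L^*(\theta)$ consist of the sequences $Z$ such that, for every $a$, the tuple with $Z$ in slot $a$ and zero elsewhere lies in $\mathcal T(\theta)$. Varying only $Q_a$ and $W_{a,0}$ shows that $\mathcal L_A\subseteq\mathcal L^*(\theta)$.

**Lemma 4 (Recovery of the Trajectory Space).** *For $N\ge2$, $n=n^{\rm u}(N,d)$ and generic $\theta$, $\mathcal L^*(\theta)=\mathcal L_A$.*

*Proof.* First suppose $n=n^\star(N-1,d)$. A velocity producing $(0,\dots,0,Z)$ is a flex of the first $N-1$ primitives, hence trivial on them. Subtracting that global rotation gives $\dot A=0$ and all $K_s=0$. So $Z\in\mathcal L_A$.

It remains to treat $N=2$, $n=8$. Consider the linear system whose unknowns are $Z$ and two tuples $(\dot\theta,K)$ producing $(Z,0)$ and $(0,Z)$. Its nullity is $\dim\mathcal L^*$ plus twice the dimension of the flexes. It therefore suffices to find one rigid parameter with $\mathcal L^*=\mathcal L_A$.

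Take Eq. 11 with $V=I$ and $\delta=0$, so that $y_{ii}=0$. This parameter is rigid: Eq. 12 forces $Y_s=0$, and (V) eliminates the other unknowns. Here $\mathcal L_A$ is defined by $Z_{ij}\in\langle1,u_iu_j\rangle$ for all $i,j$.

Let $Z\in\mathcal L^*$. Since $D_1=0$, Eq. 8 applied to $(Z,0)$ gives $Z_{ii}\in\langle1,u_i^2\rangle$. For $i\ne j$, put $\mathcal U=\langle1,\rho,u_j^2,\chi,\chi\rho\rangle$. Eq. 8 has two consequences.

- For $(0,Z)$, the first slot gives $y_{ji}\in\langle1,\rho\rangle$. The second slot then gives $Z_{ij}\in\mathcal U$.
- For $(Z,0)$, the second slot gives $\chi y_{ji}\in\langle1,\rho,u_j^2\rangle$, and the first gives $Z_{ij}\in\langle1,\rho,y_{ji}\rangle$. So $\chi Z_{ij}\in\mathcal U$.

The eight sequences $1,\rho,u_j^2,\chi,\chi\rho,\chi u_j^2,\chi^2,\chi^2\rho$ are distinct monomials at $(c_i,c_j)=(1,0)$, so they are generically independent. The two inclusions therefore force $Z_{ij}\in\langle1,\rho\rangle$. □

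*Proof of Theorem 2 for $N\ge2$.* We may take $n=n^{\rm u}\ge n^\star$. Let $\theta'$ match $\theta$ with gauges $S_s$. Lemmas 2 and 4 give $\mathcal L_{A'}=S\mathcal L_AS^\top$. Conjugate $\theta'$ so that $S_1=I$. Then, for all symmetric $Z_0,Z_1$,
$$S_2\big(Z_1+A(Z_1-Z_0)A^\top\big)S_2^\top=Z_1+A'(Z_1-S_0Z_0S_0^\top)A'^\top. \tag{15}$$
Set $Z_0=0$, $Z_1=vv^\top$, $B=S_2^\top$ and $C=S_2^\top A'$. For all $v,w$,
$$(w^\top v)^2+(w^\top Av)^2=(w^\top Bv)^2+(w^\top Cv)^2 .$$
The left side is the product of the two bilinear forms $w^\top(I\pm\mathrm iA)v$. Both have rank $d\ge2$, so both are irreducible polynomials. Unique factorization gives, for some $t\ne0$,
$$B+\mathrm iC=t(I\pm\mathrm iA),\qquad B-\mathrm iC=t^{-1}(I\mp\mathrm iA).$$
Hence $2B=(t+t^{-1})I\pm\mathrm i(t-t^{-1})A$. The orthogonal matrix $B$ commutes with its transpose and $A$ does not, so $t=\pm1$. Thus $S_2=\pm I$ and $A'=\pm A$.

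Setting $Z_1=0$ in Eq. 15 now gives $S_0Z_0S_0^\top=Z_0$ for all $Z_0$. The two trajectories coincide at times $0$ and $1$, so $Q'_a=Q_a$. □

### C.3 PROOF OF THEOREM 2 FOR ONE PRIMITIVE

Let $\theta'$ match $\theta$ on $n\ge\lceil5(d+1)/2\rceil$ consecutive times. By Lemma 2, we may assume that $\theta'$ is generic.

*The match extends to a neighbourhood.* Scale the columns of $V$ so that $D_{ii}=1$. Then $\zeta=(G,P,D,\Lambda)$ has $3m$ free coordinates. Define $\zeta'$ likewise. By Proposition 1(i), the eigenvalue map has injective differential at both points.

Since $\{\partial x\}=T$, the common array $x$ has transcendence degree $3m$. It is algebraic over both $\mathbb Q(\zeta)$ and $\mathbb Q(\zeta')$. Hence the coordinates of $\zeta$ are algebraically independent, and $\zeta'$ is algebraic over $\mathbb Q(\zeta)$. Apply the implicit function theorem to a primitive element of this extension. It extends $\zeta'$ to a holomorphic function of $\zeta$ on a small polydisc, preserving all polynomial relations over $\mathbb Q$. In particular, $x(\zeta')=x(\zeta)$ throughout. Shrink the polydisc so that the rank bounds of Proposition 1 persist. By the chain rule, $T'=T$ at every point.

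*The data distinguish the $P$-directions.* Let $\mathcal P$ be the space of arrays $(v^\top Mv)$, where $M$ is symmetric and $v$ runs over all $dn$ eigenvectors. By Eq. 7, $\mathcal P$ has dimension $m$, and both $\mathcal P$ and $x\mathcal P$ lie in $T$. Since $x$ has no zero entry, Proposition 1(ii) gives
$$\dim\{t\in T:xt\in T\}=6m-\dim(T+xT)\le m .$$
So $\mathcal P=\{t\in T:xt\in T\}=\mathcal P'$. There is therefore a linear automorphism $\mathcal M(\zeta)$ of the symmetric matrices with
$$v'^\top\mathcal M(M)\,v'=v^\top Mv \tag{16}$$
for all $M$ and all pairs of corresponding eigenvectors.

*The automorphism is constant in $(G,P)$.* Freeze $D$ and $\Lambda$. By Eqs. 7 and 16 and injectivity, the differential of $\zeta\mapsto\zeta'$ sends $(\dot G,\dot P,0,0)$ to $(\mathcal M\dot G,\mathcal M\dot P,0,0)$. Thus $G'$ depends only on $G$, and $P'$ only on $P$. Since
$$\mathcal M=\partial G'/\partial G=\partial P'/\partial P,$$
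it depends on neither.

*The automorphism is a congruence.* Let $\mathcal N$ be the inverse adjoint of $\mathcal M$ for the trace pairing. Eq. 16 reads $\mathcal N(vv^\top)=v'v'^\top$. Replacing $(G,P+D)$ by $(B^\top GB,B^\top(P+D)B)$, with $B$ near $I$, replaces a time-zero eigenvector $v$ by $B^{-1}v$. So $\mathcal N(vv^\top)$ has rank one for an open set of $v$, and hence for all $v\ne0$.

Therefore $\mathcal N$ restricts to an automorphism of the Veronese variety $\{[vv^\top]\}\cong\mathbb P^{d-1}$. Automorphisms of projective space are linear, so $\mathcal N(vv^\top)=c(v)(Ev)(Ev)^\top$ for an invertible $E$. The factor $c$ is a regular function on $\mathbb P^{d-1}$, hence constant, and we absorb it into $E$.

*One gauge serves all times.* Now $v'=\pm Ev$ for every eigenvector at every time. Eigenvalues and normalized eigenvectors determine both matrices of the pencil, so
$$G'=E^{-\top}GE^{-1},\qquad\widehat W'_s=E^{-\top}\widehat W_sE^{-1}.$$
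The matrix $R=V'E^{-\top}V^{-1}$ satisfies $RR^\top=V'G'V'^\top=I$ and $W'_s=RW_sR^\top$ for all $s<n$. After conjugating $\theta'$, the two trajectories coincide at times $0,\dots,4$. Lemma 1(iv), applied to $U=A^{-1}A'$, gives $A'=\pm A$. Then $Q'=Q$. □

### C.4 PROOF OF THEOREM 3

We use the Skolem–Mahler–Lech theorem (Lech, 1953): the zero set of a linear recurrence sequence in characteristic zero is the union of a finite set and finitely many infinite arithmetic progressions.

By Lemma 2, finitely many classes match $\theta$ on the first $n^\star$ times, and each has a generic representative. Suppose such a representative $\theta'$ matches $\theta$ at infinitely many times. We show that it is equivalent to $\theta$.

*Reduction to a progression.* Fix one primitive and drop its index. The sequences $\operatorname{tr}W_s^k-\operatorname{tr}W_s'^k$, for $1\le k\le d$, satisfy linear recurrences. Their common zero set is infinite, so it contains a progression $t+q\mathbb N$. The two primitives have equal simple spectra there, and hence match.

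Along this progression each trajectory obeys Eq. 1, with transition $A^q$ or $A'^q$ and an unchanged fixed point. The subsampled parameter is generic, because in the coordinates (transition, fixed point, initial state) subsampling is a dominant polynomial map over $\mathbb Q$. Theorem 2 for $N=1$ applies. After a conjugation, $A'^q=\pm A^q$, the fixed points agree, and $W'_t=W_t$.

*Removal of aliases.* The matrix $A'$ commutes with $A^q$, which has simple spectrum. So $A'=V\operatorname{diag}(z_i\lambda_i)V^{-1}$ for roots of unity $z_i$. Equality of traces at $s=0,1$ gives
$$\sum_{i,j}(V^\top V)_{ij}(\lambda_i\lambda_j)^s\big((z_iz_j)^{s-t}-1\big)D_{ij}=0 .$$
Choose $V$ over the algebraic closure of $\mathbb Q(A)$. Over that field, $(P,D)$ is an invertible linear image of $(Q,W_0)$, so the entries $D_{ij}$ with $i\le j$ are algebraically independent over it. By Lemma 1(ii), $(z_iz_j)^{s-t}=1$ for $s=0,1$ and all $i,j$. Hence all $z_iz_j=1$, so $A'=\pm A$ and the two single-primitive parameters are equivalent.

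*A common rotation.* For each $a$ we have obtained an equivalence $R_a$, with $A'=\pm R_aAR_a^\top$. Since $\operatorname{tr}A\ne0$, the orthogonal matrix $R_a^\top R_b$ commutes with $A$, and hence with $A^\top$. It equals $\pm I$ by Lemma 1(iii). Thus $\theta'$ is equivalent to $\theta$.

Each of the finitely many false classes therefore matches at only finitely many times. Choose $s_0$ beyond all of these times. Field automorphisms of $\mathbb C$ act transitively on generic parameters and preserve matching and equivalence, so the same $s_0$ serves every generic $\theta$. The last assertion follows from Theorem 1(ii). □

### C.5 PROOF OF COROLLARY 1

The minimum in Eq. 4 is at most $\epsilon$. Hence there are orthogonal $S_s$ with $\|W_{a,s}-S_sW_{a,s}(\widehat\theta)S_s^\top\|_{\rm F}\le2\epsilon$. Conjugate $\widehat\theta$ so that $S_0=I$. This preserves its distance to the class of $\theta$ and keeps it in the compact set $\mathcal K'$ of conjugates of elements of $\mathcal K$.

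Consider the map $\Phi$ of Eq. 5 on the times $\mathcal S$, and put $y=\Phi(\theta,I,\dots,I)$. By Theorem 2 or 3, the real fibre over $y$ contains only parameters equivalent to $\theta$, and it is finite. By rigidity, $\Phi$ is an immersion at each point of this fibre. So
$$\operatorname{dist}(\omega,\Phi^{-1}(y))\le C'\|\Phi(\omega)-y\|$$
for $\omega$ near the fibre. On the rest of the compact set $\mathcal K'\times O(d)^{|\mathcal S|-1}$, the norm on the right is bounded away from zero. The inequality therefore holds on the whole set with a larger constant. Apply it at $\omega=(\widehat\theta,S)$. □
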